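\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf The Exact Approximation Order of Sklar-Normalized Sieves for Lipschitz Conditional Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional copula describes how the dependence among $d\ge2$ responses changes with $p\ge1$ covariates. Sieve methods such as the checkerboard Bernstein estimator of Lu and Ghosh fit a conditional distribution from a finite-dimensional linear space and then make its margins uniform by Sklar's theorem. The second step is nonlinear and varies with the covariates, so lower bounds for linear approximation do not apply. In this paper we find the best worst-case accuracy of all such methods, in the supremum norm, over conditional copulas that are Lipschitz in the covariates and otherwise arbitrary. With $N$ coefficients its exact order is $N^{-1/(d+p)}$, which the plain checkerboard attains. The order is unchanged when the space is selected, with knowledge of the target, from $\exp(N^\eta)$ candidates with $\eta<(p+1)/(d+p)$, and this threshold cannot be raised. In contrast, a single space of signed measures, followed by projection onto the copulas, attains $N^{-1/(p+1)}$ up to logarithms for every fixed $d$. For two responses and one covariate, normalized Bernstein mixtures have exact order $N^{-1/6}$.
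\end{abstract}

\noindent{\it Keywords:} conditional copula, sieve, Kolmogorov width, permutation patterns, lower bound

\section{Introduction}

Copulas separate the dependence in a random vector from its marginal distributions. When covariates are present, the separation can be made at each covariate value (Patton, 2006). Suppose the covariates have been transformed to $V\in[0,1]^p$, and let $H_v$ be the distribution function of $d$ responses given $V=v$. If its margins $F_{1v},\dots,F_{dv}$ are continuous, the conditional copula is
\begin{equation}\label{eq:sklar}
H^\#(u\mid v)=H_v\big(F_{1v}^{-1}(u_1),\dots,F_{dv}^{-1}(u_d)\big),\qquad u\in[0,1]^d .
\end{equation}
We refer to the map $H\mapsto H^\#$ as Sklar normalization.

Kernel estimators of conditional copulas were developed by Gijbels et al.\ (2011). Lu and Ghosh (2023) take a sieve approach. They differentiate an empirical checkerboard Bernstein copula (ECBC) in the covariate and apply \eqref{eq:sklar} to the resulting polynomial, which yields a genuine copula at every $v$. Their consistency theorem, for $d=2$ and $p=1$, assumes an absolutely continuous model with a Lipschitz conditional copula. Every copula is Lipschitz in $u$, so this asks for smoothness only in $v$. It is natural to ask how much could be gained under this assumption by changing the coefficients, the basis, or the way the basis is selected.

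Particular linear spaces of copulas have been studied by Li et al.\ (1997), Sancetta and Satchell (2004) and Amblard et al.\ (2013), and Sch\"arer and Trutschnig (2026) prove convergence of the conditional distributions of empirical checkerboard and Bernstein approximations. Maga (2026) considers approximation by permutations adapted to the target. For arbitrary spaces, Konovalov and Leviatan (2003) show that shape constraints can worsen the order of univariate approximation, and Temlyakov (1998) studies approximation from a list of spaces. However, \eqref{eq:sklar} leads out of the linear space, and the margins of $H_v$ can move its mass to different positions at every $v$. We know of no published lower bound for conditional copulas that allows this freedom. The closest analogue is combinatorial. A permutation containing all patterns of length $k$ has length at least $(1-o(1))k^2/e^2$ (Arratia, 1999), a constant that Chroman et al.\ (2021) improve by an encoding argument.

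In this paper we prove a dichotomy. For a list of $M$ spaces of dimension $N$ to approximate all Lipschitz conditional copulas within $\varepsilon$ after normalization, either $N$ must be at least of order $\varepsilon^{-(d+p)}$, or $\log M$ must be at least of order $\varepsilon^{-(p+1)}$ up to logarithms. The first is the size of the full checkerboard. The second, again up to logarithms, is enough to list an approximation of every target individually. We also show that signed measures of unrestricted total variation avoid this cost, and we locate the Bernstein sieve relative to both benchmarks.

\section{Sieve Models for Conditional Copulas}

Fix $d\ge2$, $p\ge1$ and $L>0$. Write $\|\cdot\|$ for the supremum norm over $u\in[0,1]^d$, and $\|G-C\|(v)$ for that norm at the covariate value $v$. Let $\mathcal C$ consist of all families $C=(C_v)_{v\in[0,1]^p}$ of $d$-dimensional copulas such that
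\[
\|C_v-C_{v'}\|\le L\,|v-v'|_\infty .
\]
Replacing each $C_v$ by its checkerboard approximation of order $k$ preserves $\mathcal C$ and changes $C_v$ by at most $d/k$. Hence imposing absolute continuity, as Lu and Ghosh do, changes none of the worst-case errors below.

Let $\mathcal M$ be the space of finite signed measures $\mu$ on $[0,1]^d$ whose variation $|\mu|$ vanishes on every hyperplane $\{x_j=a\}$. We use one symbol for a measure and its distribution function. A \emph{sieve} is a finite-dimensional linear space $E$ of measurable families $H=(H_v)_{v\in[0,1]^p}$ with $H_v\in\mathcal M$. No product structure is assumed.

The lower bound allows more than \eqref{eq:sklar}. Fix $\Lambda\ge1$. A \emph{normalized element} of $E$ is a function, continuous in $u$ and measurable in $v$, of the form
\begin{equation}\label{eq:normal}
G(u\mid v)=\psi(v)\,H_v\big(\varphi_{1v}(u_1),\dots,\varphi_{dv}(u_d)\big),
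\end{equation}
where $H\in E$, $|H_v|([0,1]^d)\le1$, $|\psi(v)|\le\Lambda$, and the maps $\varphi_{jv}:[0,1]\to[0,1]$ are nondecreasing. Neither $\psi$ nor the $\varphi_{jv}$ count towards the dimension. Thus \eqref{eq:normal} includes the Sklar normalization of every conditional distribution in $E$. It also permits any other monotone adjustment of the margins, signed measures of total variation at most $\Lambda$, or division by a covariate density whose values lie within a factor $\Lambda$ of each other.

\begin{theorem}\label{thm:main}
Put $\gamma=2+p(2d+4)$. There are positive constants $c,c',\varepsilon_0$, depending only on $d,p,L,\Lambda$, such that the following hold for $0<\varepsilon<\varepsilon_0$.
\begin{enumerate}
\item[(a)] There is a random element $C$ of $\mathcal C$, taking finitely many values, with this property. If $E_1,\dots,E_M$ are sieves of dimension at most $N$, where
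\begin{equation}\label{eq:small}
N\le c\,\varepsilon^{-(d+p)}\qquad\text{and}\qquad
\log M\le \frac{c\,\varepsilon^{-(p+1)}}{\log^{\gamma}(1/\varepsilon)},
\end{equation}
then
\[
\mathbb E\,\inf_G\int_{[0,1]^p}\|G-C\|(v)\,dv\ \ge\ \varepsilon ,
\]
the infimum being over all normalized elements of $E_1,\dots,E_M$.
\item[(b)] One sieve of dimension at most $c'\varepsilon^{-(d+p)}$ contains, for every $C\in\mathcal C$, a family of copulas $H$ with $\sup_v\|H-C\|(v)\le\varepsilon$.
\item[(c)] So does a union of $M$ one-dimensional sieves with
$\log M\le c'\varepsilon^{-(p+1)}\log^{2d+1}(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

In particular, for fixed $\eta<(p+1)/(d+p)$ and at most $\exp(N^\eta)$ sieves, the best worst-case error has exact order $N^{-1/(d+p)}$. This holds whether the error is integrated or maximized over $v$. By (c), the error is of smaller order when $\eta>(p+1)/(d+p)$.

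\medskip\noindent
\textbf{Remark}: Suppose an estimator $\hat C$ always returns a normalized element of one of $M$ sieves satisfying \eqref{eq:small}. The data may select the sieve, and the list itself may be drawn from a prior independently of the data. The law of $C$ in (a) does not depend on the list. Averaging therefore gives a target $C\in\mathcal C$ and a fixed $v\in(0,1)^p$ with $\mathbb E\|\hat C-C\|(v)\ge\varepsilon$, whatever the sample size.

\medskip
Part (c) shows that $\mathcal C$ has metric entropy at most $\varepsilon^{-(p+1)}$ up to logarithms, so counting targets cannot give (a). Our targets concentrate on $k\asymp1/\varepsilon$ cells placed by random permutations. A small permutation inside each cell is redrawn whenever $v$ moves by order $\varepsilon$. We spread the dimension of the sieve over the cube as a measure. Wherever the margins put the cells, half of them receive only a bounded amount of this measure, which is too little to follow the small permutations.

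The next result shows that a linear space can do much better when the total variation is unrestricted, with an exponent that does not involve $d$.

\begin{theorem}\label{thm:signed}
There are positive constants $c,c'$, depending only on $d,p,L$, such that for $N\ge2$
\[
c\,N^{-1/(p+1)}\le
\inf_{\dim E\le N}\ \sup_{C\in\mathcal C}\ \inf_{H\in E}\ \sup_v\|H-C\|(v)
\le c'\Big(\frac{\log^{3d+4}N}{N}\Big)^{1/(p+1)} .
\]
The upper bound remains true when each $H_v$ is replaced by a nearest copula in the supremum norm.
\end{theorem}

Thus genuine conditional copulas of accuracy $\varepsilon$ can be obtained from about $\varepsilon^{-(p+1)}$ coefficients. Requiring the element of the sieve to be a distribution already, as \eqref{eq:sklar} does, multiplies this number by $\varepsilon^{-(d-1)}$ up to logarithms.

\section{Illustration using Bernstein Sieves}

Now let $d=2$ and $p=1$. For $l_1,l_2\ge1$ and $m\ge2$, let $\mathcal B$ be the set of families
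\[
H_v=\sum_{i=0}^{m-1}P_i(v)H^{(i)},\qquad P_i(v)=\binom{m-1}{i}v^i(1-v)^{m-1-i},
\]
in which each $H^{(i)}$ is a probability mixture of the laws
\[
\mathrm{Beta}(h_1,l_1+1-h_1)\otimes \mathrm{Beta}(h_2,l_2+1-h_2),\qquad 1\le h_j\le l_j .
\]
The derivative in $v$ of an ECBC with degrees $l_1,l_2,m$ belongs to $\mathcal B$ for every data set. Write $C^+(u)=\min(u_1,u_2)$.

\begin{theorem}\label{thm:bern}
With constants depending only on $L$,
\[
\sup_{C\in\mathcal C}\ \inf_{H\in\mathcal B}\ \sup_v\|H^\#-C\|(v)\ \asymp\ l_1^{-1/2}+l_2^{-1/2}+m^{-1/2}.
\]
Moreover, $\|H^\#-C^+\|(v)\ge c\min(l_1,l_2)^{-1/2}$ for all $H\in\mathcal B$ and all $v$, with an absolute constant $c>0$.
\end{theorem}

The upper bound is the usual Bernstein bias bound, which also appears in the proof of Lu and Ghosh. The lower bound says that optimizing the mixture weights and normalizing cannot improve its order. With $N=l_1l_2m$ the best order is therefore $N^{-1/6}$. Table~\ref{tab} compares the three results.

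\medskip\noindent
\textbf{Remark}: Lu and Ghosh take $l_1\mid\alpha\sim\mathrm{Poisson}(n^\alpha)+1$, with $\alpha$ uniform on $(1/3,2/3)$. Jensen's inequality gives $\mathbb E\,l_1^{-1/2}\ge3\int_{1/3}^{2/3}(n^\alpha+1)^{-1/2}d\alpha$. So the prior-averaged error in their consistency theorem has worst-case order at least $n^{-1/6}/\log n$ at each fixed $v$.

\begin{table}[htbp]
\caption{Order of the number of coefficients needed for uniform accuracy $\varepsilon$ over $\mathcal C$, for $d=2$ and $p=1$. The last column uses the usual rate for Lipschitz regression from $n$ observations.}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline\hline
Method & Coefficients & At $\varepsilon=n^{-1/3}$\\
\hline
Normalized Bernstein mixtures & $\varepsilon^{-6}$ & $n^2$\\
Best normalized sieve & $\varepsilon^{-3}$ & $n$\\
Best signed sieve (up to logarithms) & $\varepsilon^{-2}$ & $n^{2/3}$\\
\hline\hline
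\end{tabular}
\end{table}

\section{Concluding Remarks}

Under a Lipschitz assumption alone, replacing the Bernstein basis can double the approximation exponent of the normalized ECBC sieve, from $1/6$ to $1/3$, and no basis can do more. Selecting among polynomially many degrees or bases does not change this. A further gain is possible by fitting signed measures and projecting afterwards.

These are worst-case results, and the difficult targets have sharply concentrated densities. They do not exclude gains from normalization for smooth densities. We have not determined the logarithmic factors in the threshold for $M$ or in Theorem~\ref{thm:signed}, and Theorem~\ref{thm:main} treats only fixed $\Lambda$. It would be useful to know how fast the total variation must grow to reach the rate of Theorem~\ref{thm:signed}.

\begin{thebibliography}{99}\small
\bibitem{a} Amblard, C., S. Girard and L. Menneteau (2013). Bivariate copulas defined from matrices. arXiv:1310.5560.
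\bibitem{b} Arratia, R. (1999). On the Stanley--Wilf conjecture for the number of permutations avoiding a given pattern. \emph{Electron. J. Combin.} 6, N1.
\bibitem{c} Blei, R., F. Gao and W. V. Li (2007). Metric entropy of high dimensional distributions. \emph{Proc. Amer. Math. Soc.} 135.
\bibitem{d} Chroman, Z., M. Kwan and M. Singhal (2021). Lower bounds for superpatterns and universal sequences. \emph{J. Combin. Theory Ser. A} 182. arXiv:2004.02375.
\bibitem{e} Garnaev, A. Yu. and E. D. Gluskin (1984). The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR} 277.
\bibitem{f} Gijbels, I., N. Veraverbeke and M. Omelka (2011). Conditional copulas, association measures and their applications. \emph{Comput. Statist. Data Anal.} 55.
\bibitem{g} Hardt, M. and K. Talwar (2010). On the geometry of differential privacy. \emph{Proc. 42nd ACM STOC}.
\bibitem{h} Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} 11.
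\bibitem{i} Kleitman, D. J. and K. J. Winston (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41.
\bibitem{j} Konovalov, V. N. and D. Leviatan (2003). Shape preserving widths of Sobolev-type classes of $s$-monotone functions on a finite interval. \emph{Israel J. Math.} 133.
\bibitem{k} Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63.
\bibitem{l} Li, X., P. Mikusi\'nski, H. Sherwood and M. D. Taylor (1997). On approximation of copulas. In \emph{Distributions with Given Marginals and Moment Problems}. Kluwer.
\bibitem{m} Lu, L. and S. K. Ghosh (2023). Nonparametric estimation of conditional copula using smoothed checkerboard Bernstein sieves. arXiv:2311.02808.
\bibitem{n} Maga, B. (2026). On the approximation of permutons. arXiv:2605.02298.
\bibitem{o} Patton, A. J. (2006). Modelling asymmetric exchange rate dependence. \emph{Internat. Econom. Rev.} 47.
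\bibitem{p} Sancetta, A. and S. Satchell (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. \emph{Econometric Theory} 20.
\bibitem{q} Sch\"arer, K. and W. Trutschnig (2026). Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144.
\bibitem{r} Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. \emph{Math. Notes} 63.
\end{thebibliography}

\newpage
\section*{Appendix}

Throughout, $k=2^\ell$ with $\ell\ge1$, and $[k]=\{1,\dots,k\}$. Two copulas that agree on $\{0,1/k,\dots,1\}^d$ differ by at most $d/k$.

For the partition of $[0,1]^p$ into $q^p$ equal cubes, let $\lambda_q(v)$ be the minimum of $1$ and $4q$ times the distance from $v$ to the boundary of its cube. It equals $1$ on the \emph{core} of each cube, by which we mean the concentric cube with half the side length. If $\Delta_v$ is constant in $v$ on each cube and $\|\Delta_v\|\le\delta$, then $v\mapsto\lambda_q(v)\Delta_v$ is $4q\delta$-Lipschitz.

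\bigskip\noindent\underline{Two lemmas}\medskip

Let $\mathcal D$ be the set of products of $d$ dyadic subintervals of $(0,1]$, each of length at least $1/k$. It has at most $(2k)^d$ members, which form $(\ell+1)^d$ partitions of $(0,1]^d$. For a copula $C$, let $y(C)\in\mathbb R^{\mathcal D}$ list the masses of these boxes.

For $u\in\{0,1/k,\dots,1\}^d$, binary expansion writes $(0,u]$ as a disjoint union of at most $(\ell+1)^d$ members of $\mathcal D$. Given $y\in\mathbb R^{\mathcal D}$, let $Sy(u)$ be the sum of the corresponding entries, and interpolate multilinearly between these points. Then $S$ is a linear map into $\mathcal M$, and $Sy(C)$ is the checkerboard approximation of $C$. We have
\begin{equation}\label{eq:dyadic}
\begin{aligned}
|y(C)|_1&=(\ell+1)^d, &\qquad |y(C)-y(C')|_\infty&\le2^d\|C-C'\|,\\
\|Sy\|&\le(\ell+1)^d|y|_\infty, & \|Sy(C)-C\|&\le d/k .
\end{aligned}
\end{equation}

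The first lemma is a crude entropy bound of a known type; compare Blei et al.\ (2007).

\begin{lemma}\label{lem:ent}
For $0<\delta<1/2$, the $d$-dimensional copulas can be split into at most $\exp\{c_0\delta^{-1}\log^{2d+1}(1/\delta)\}$ classes of diameter at most $\delta$, where $c_0=c_0(d)$.
\end{lemma}

\begin{proof}
Take the least $k=2^\ell\ge(2d+1)/\delta$. Classify $C$ by the integer parts of the entries of $k(\ell+1)^dy(C)$. These are nonnegative and have sum at most $k(\ell+1)^{2d}$, so there are at most $(|\mathcal D|+1)^{k(\ell+1)^{2d}}$ classes. By \eqref{eq:dyadic}, each has diameter at most $(2d+1)/k$.
\end{proof}

The second lemma controls the freedom in the margins. It describes every configuration by a short record that determines a small set containing much of it, in the spirit of the container method of Kleitman and Winston (1982).

Let $\pi=(\pi_1,\dots,\pi_d)$ be a tuple of permutations of $[k]$. A \emph{grid} consists of points $0\le z_{j,0}\le\dots\le z_{j,k}\le1$ for $j\le d$. Together with $\pi$ it defines the boxes
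\[
Q_i=\prod_{j=1}^d\big(z_{j,\pi_j(i)-1},\,z_{j,\pi_j(i)}\big],\qquad i\in[k].
\]
Put $r_0=k/\ell^2$.

\begin{lemma}\label{lem:cont}
There is $c_1=c_1(d)$ with the following property. Let $\ell^2\ge2d$, and let $w\in\mathcal M$ be nonnegative with total mass at most $8k^d$. For all but a fraction $2e^{-3r_0}$ of the tuples $\pi$, there is a family $\mathcal A$ of Borel sets such that
\begin{enumerate}
\item[(i)] $|\mathcal A|\le e^{c_1k}$, and $w(A)\le c_1k$ for all $A\in\mathcal A$;
\item[(ii)] for every grid, some $A\in\mathcal A$ contains $Q_i$ for at least $k/2$ labels $i$.
\end{enumerate}
We call such a tuple good for $w$.
\end{lemma}

\begin{proof}
\emph{Step 1: the exceptional tuples.} For $I\subset[k]$ with $|I|=r$, let $w_\pi(I)$ be the $w^{\otimes I}$-measure of the configurations $(x_i)_{i\in I}$ whose $j$th coordinates are ordered like $(\pi_j(i))_{i\in I}$ for every $j$. For uniform $\pi$,
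\[
\mathbb E\,w_\pi(I)\le(8k^d)^r/(r!)^d\le\{8e^d(k/r)^d\}^r .
\]
Let $\kappa=8e^{d+4}$. By Markov's inequality and $\binom kr\le(ek/r)^r$, outside an event of probability at most $\sum_{r\ge r_0}e^{-3r}\le2e^{-3r_0}$ we have
\begin{equation}\label{eq:good}
w_\pi(I)\le\{\kappa(k/r)^{d+1}\}^r\qquad\text{whenever } r=|I|\ge r_0 .
\end{equation}
Fix $\pi$ satisfying \eqref{eq:good}. It suffices to treat grids with $z_{j,0}=0$ and $z_{j,k}=1$, since this only enlarges the boxes.

\emph{Step 2: few boxes are heavy at any scale.} For $s\in\{1,2,4,\dots,k\}$, divide $[k]$ into consecutive \emph{blocks} of length $s$. Keep only the grid points whose index is a multiple of $s$, and let
\[
Q_i^s=\prod_{j=1}^d\big(z_{j,\,s\lceil\pi_j(i)/s\rceil-s},\ z_{j,\,s\lceil\pi_j(i)/s\rceil}\big]\supset Q_i .
\]
We claim that, for every grid and $dsr_0\le h\le k$,
\begin{equation}\label{eq:order}
\text{the $h$th largest of } w(Q_1^s),\dots,w(Q_k^s)\text{ is at most }\kappa(dsk/h)^{d+1}.
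\end{equation}
Join two labels if some $\pi_j$ sends them to the same block. This graph has degrees less than $ds$, so the $h$ heaviest labels contain an independent set $I$ of size $r\ge h/(ds)\ge r_0$. Points chosen from the boxes $Q_i^s$, $i\in I$, are ordered like $\pi$ in every coordinate. Hence $\prod_{i\in I}w(Q_i^s)\le w_\pi(I)$, and \eqref{eq:good} gives the claim.

\emph{Step 3: the record of a grid.} We locate the grid points approximately, from coarse to fine. We maintain boxes $B_i^s\subset Q_i^s$ that depend on the grid only through the answers recorded so far. Start with $B_i^k=(0,1]^d$.

At level $s\ge2$, do the following for every axis $j$ and every block $\{a+1,\dots,a+s\}$. Let $U$ be the union of the $s$ boxes $B_i^s$ with $\pi_j(i)$ in this block, and put $\nu=1+\lfloor w(U)\rfloor$. Since $w$ vanishes on coordinate hyperplanes, there are points $0=y_0\le\dots\le y_\nu=1$ such that each \emph{slice}
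\[
U\cap\{y_{\iota-1}<x_j\le y_\iota\},\qquad 1\le\iota\le\nu,
\]
has $w$-measure at most $1$. Choose these points by a fixed rule depending only on $U$ and $j$. Record the first $\iota$ with $z_{j,a+s/2}\in[y_{\iota-1},y_\iota]$, and set that slice aside.

To form $B_i^{s/2}$, intersect $B_i^s$ with one half-space for each $j$, using the answer for the block containing $\pi_j(i)$. Take $\{x_j\le y_{\iota-1}\}$ if $\pi_j(i)$ is in the lower half of the block, and $\{x_j>y_\iota\}$ otherwise. Then $B_i^{s/2}\subset Q_i^{s/2}$, and any point of $Q_i$ removed at this step lies in a slice that was set aside.

At the end, $Q_i$ is covered by $B_i^1\subset Q_i$ and the $d(k-1)$ slices set aside. Let $A$ be the union of these slices and of all $B_i^1$ with $w(B_i^1)\le\kappa(2d)^{d+1}$. The record determines $A$, and $w(A)\le\{d+\kappa(2d)^{d+1}\}k$. By \eqref{eq:order} with $s=1$ and $h=k/2$, property (ii) holds.

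\emph{Step 4: counting records.} Fix a grid, a level $s$ and an axis $j$. Order the $k/s$ blocks by decreasing value of the largest $w(Q_i^s)$ among their labels. The $h$th block has $\nu\le9k^d$. If $h\ge dsr_0$, then \eqref{eq:order} also gives $\nu\le2\kappa s(dsk/h)^{d+1}$. Using $(k/s)!\ge\{k/(es)\}^{k/s}$, we obtain
\[
\sum_{\text{blocks}}\log\nu\le\min(k/s,\,dsr_0)\log(9k^d)+\frac ks\log\{2\kappa s(eds^2)^{d+1}\}.
\]
Summed over $s=2,4,\dots,k$, the last term is $O(k)$. So is the first, because two geometric series give
\[
\sum_s\min(k/s,\,dsr_0)\le4\sqrt{dkr_0}=4\sqrt d\,k/\ell .
\]
Thus, for suitable $c_1$, the product of all the numbers $\nu$ is at most $e^{c_1k}$ for every grid.

Finally, run the procedure with each answer drawn uniformly from its $\nu$ possibilities. Each record that comes from a grid has probability at least $e^{-c_1k}$. There are therefore at most $e^{c_1k}$ such records.
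\end{proof}

\noindent\underline{Proof of Theorem \ref{thm:main}}

\begin{proof}
For (b), take measures with constant density on each cell of the regular $k^d$ partition, constant in $v$ on each of $k^p$ equal cubes. This sieve has dimension $k^{d+p}$. The checkerboard approximation of $C_v$ at the centre of each cube has error at most $(d+L)/k$.

For (c), choose one copula from each class of Lemma~\ref{lem:ent} with $\delta=\varepsilon/2$. Partition $[0,1]^p$ into $O(\varepsilon^{-p})$ cubes of side at most $\varepsilon/L$. Each assignment of chosen copulas to cubes spans a one-dimensional sieve, and these sieves suffice.

We turn to (a). Fix an integer $b=b(d,\Lambda)$ such that
\begin{equation}\label{eq:b}
\tfrac18\log b!\ge2c_1+2+(1+4\Lambda)b .
\end{equation}
Let $k=2^\ell$ be largest with $2^{-2p-d-3}/(bk)\ge\varepsilon$, and put $K=bk$ and $\varepsilon'=2^{-d-1}/K$. Then $k\asymp1/\varepsilon$, and we may assume that $k$ is large by decreasing $\varepsilon_0$.

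\medskip
\emph{Step 1: the random target.} Let $D_\pi$ be the copula that spreads mass $1/k$ uniformly on each cube $\prod_j((\pi_j(i)-1)/k,\pi_j(i)/k]$. Put $\delta=\ell^{2d+4}/k$. For large $k$, Lemma~\ref{lem:ent} gives at most $e^{r_0}$ classes of diameter at most $\delta$. So there is a set $\mathcal P$, containing at least a fraction $e^{-r_0}$ of all tuples, whose copulas $D_\pi$ are within $\delta$ of each other. Let $D_*$ be one of these copulas.

Let $q_0$ and $q$ be the largest powers of two with $q_0\le L/(8\delta)$ and $q\le Lk/(8d)$. For large $k$, we have $q_0\ge1$, and $4q_0$ divides $q$. Partition $[0,1]^p$ into $T_0=q_0^p$ large cubes, and also into $q^p$ small cubes. Index by $t=1,\dots,T$ the small cubes lying in the cores of large cubes. Then
\begin{equation}\label{eq:sizes}
T=(q/2)^p\asymp k^p,\qquad r_0T_0\asymp k^{p+1}/\ell^{\gamma}.
\end{equation}

For each large cube draw a uniform element of $\mathcal P$, and let $\pi^t$ be the tuple of the large cube containing $t$. For each $t$ and each $i\in[k]$ draw a uniform permutation $\omega_{t,i}$ of $[b]$. All draws are independent. For $(i,a)\in[k]\times[b]$ put
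\[
\sigma^t_j(i,a)=b(\pi^t_j(i)-1)+
\begin{cases}a,&j<d,\\ \omega_{t,i}(a),&j=d.\end{cases}
\]
Each $\sigma_j^t$ is a bijection onto $[K]$. Let $D_t$ be the copula that spreads mass $1/K$ uniformly on each of the cubes
\begin{equation}\label{eq:cubes}
\prod_{j=1}^d\Big(\frac{\sigma_j^t(i,a)-1}{K},\frac{\sigma_j^t(i,a)}{K}\Big].
\end{equation}
It agrees with $D_{\pi^t}$ on the regular grid of order $k$, so $\|D_t-D_{\pi^t}\|\le d/k$.

On a large cube with tuple $\pi$, define
\[
C_v=D_*+\lambda_{q_0}(v)(D_\pi-D_*)+\lambda_q(v)(D_t-D_\pi),
\]
where the last term is present only when $v$ lies in an indexed cube $t$. There $\lambda_{q_0}=1$, so $C_v$ is always a convex combination of copulas. Its Lipschitz constant is at most $4q_0\delta+4qd/k\le L$. Hence $C\in\mathcal C$, and $C_v=D_t$ on the core of cube $t$.

\medskip
\emph{Step 2: reduction to one sieve.} Fix $\xi\in[-1/(4q),1/(4q)]^p$, and let $v_t$ be the centre of cube $t$ plus $\xi$. Say that a sieve \emph{succeeds} if one of its normalized elements satisfies $\|G-C\|(v_t)\le\varepsilon'$ for at least $T/2$ indices $t$. We shall prove that
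\begin{equation}\label{eq:goal}
\mathbb P(E\text{ succeeds})\le2e^{-r_0T_0/10}\qquad\text{whenever }\dim E\le Tk^d .
\end{equation}

Assume this for now. If $c$ is small, \eqref{eq:small} and \eqref{eq:sizes} give $N\le Tk^d$ and $\log M\le r_0T_0/20$. For each $\xi$, with probability at least $1/2$, none of $E_1,\dots,E_M$ succeeds. However $G$ is chosen as a function of the target, it follows that
\[
\mathbb E\sum_t\|G-C\|(v_t)\ge\varepsilon'T/4 .
\]
Integrating over $\xi$ gives $\mathbb E\int\|G-C\|(v)\,dv\ge4^{-p-1}\varepsilon'\ge\varepsilon$, which is (a).

\medskip
\emph{Step 3: spreading the dimension.} Let $F=\{(H_{v_t})_{t\le T}:H\in E\}$, with norm $\|f\|_1=\sum_t|f_t|([0,1]^d)$. If $F=\{0\}$, success is impossible. Otherwise let $g$ be a random element of $F$ with density proportional to $e^{-\|g\|_1}$, and define the measures
\[
w_t(A)=\mathbb E|g_t|(A).
\]
They play the role of the change of density of Lewis (1978). The law of $g$, and the way it behaves under translation, are familiar from the $K$-norm mechanism of Hardt and Talwar (2010).

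The measures $w_t$ belong to $\mathcal M$ and do not depend on the target. Since $\|g\|_1$ has the gamma distribution with shape $\dim F$, their total masses sum to $\dim F\le Tk^d$. Call $t$ \emph{light} if $w_t$ has mass at most $8k^d$. At most $T/8$ indices are not light.

Call a large cube \emph{spoiled} if its tuple is not good for $w_t$ for some light $t$ in that cube. By Lemma~\ref{lem:cont} and the size of $\mathcal P$, this has probability at most $2Te^{-2r_0}\le e^{-r_0}$ for large $k$. The large cubes are independent, so
\begin{equation}\label{eq:spoil}
\mathbb P(\text{more than $T_0/8$ cubes are spoiled})\le2^{T_0}e^{-r_0T_0/8}\le e^{-r_0T_0/10}.
\end{equation}
Condition on tuples for which this event does not occur. At least $3T/4$ indices $t$ are then light with $\pi^t$ good for $w_t$. For each of them fix a family $\mathcal A_t$ from Lemma~\ref{lem:cont}. Only $\omega$ remains random in the target.

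\medskip
\emph{Step 4: the type of a successful $\omega$.} Suppose $E$ succeeds at $\omega$, with $G$ as in \eqref{eq:normal}. Put $f=2\Lambda K(H_{v_t})_t\in F$, so that $\|f\|_1\le2\Lambda KT$. Let $R_{t,i,a}$ be the box obtained by applying the maps $\varphi_{jv_t}$ to the endpoints in \eqref{eq:cubes}. If $\|G-C\|(v_t)\le\varepsilon'$, inclusion--exclusion gives
\[
\psi(v_t)H_{v_t}(R_{t,i,a})\ge1/K-2^d\varepsilon'=1/(2K),
\]
and hence $|f_t(R_{t,i,a})|\ge1$ for all $i,a$.

At least $T/4$ such indices $t$ have a family $\mathcal A_t$. For each of them apply (ii) to the grid $z_{j,r}=\varphi_{jv_t}(r/k)$, whose box $Q_i$ contains every $R_{t,i,a}$. We obtain $A_t\in\mathcal A_t$ and $I_t\subset[k]$, with $|I_t|\ge k/2$, such that
\begin{equation}\label{eq:carry}
R_{t,i,a}\subset A_t\quad\text{and}\quad|f_t(R_{t,i,a})|\ge1\qquad(i\in I_t,\ a\in[b]).
\end{equation}
For all other $t$ put $A_t=\emptyset$ and $I_t=\emptyset$. Call $(A_t,I_t)_{t\le T}$ the \emph{type} of $\omega$. The number of types is at most $(1+2^ke^{c_1k})^T\le e^{(c_1+1)kT}$.

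\medskip
\emph{Step 5: each type is unlikely.} Fix a type. Put $J=\sum_t|I_t|$, so that $kT/8\le J\le kT$. Write $\|g\|_A=\sum_t|g_t|(A_t)$, so that $\mathbb E\|g\|_A\le c_1kT$. The restriction $\bar\omega=(\omega_{t,i})_{t\le T,\,i\in I_t}$ is uniform on $(b!)^J$ values.

Let $\Omega_t(\bar\omega)$ be the set of configurations $(x_{i,a})\in A_t^{I_t\times[b]}$ whose $j$th coordinates are strictly ordered like $\sigma^t_j(i,a)$ for every $j$. Define
\[
\Phi_{\bar\omega}(g)=e^{-\|g\|_A}\prod_{t:\,I_t\ne\emptyset}|g_t|^{\otimes b|I_t|}\big(\Omega_t(\bar\omega)\big).
\]
For fixed $t$, different values of $(\omega_{t,i})_{i\in I_t}$ give disjoint sets $\Omega_t$. Since $d\ge2$, all of them prescribe the same order for the first coordinates. By symmetry their measures sum to at most
\[
\frac{|g_t|(A_t)^{b|I_t|}}{(b|I_t|)!}\le e^{|g_t|(A_t)} .
\]
Consequently
\begin{equation}\label{eq:sum}
\sum_{\bar\omega}\Phi_{\bar\omega}(g)\le1\qquad\text{for every }g\in F.
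\end{equation}

Now let $\bar\omega$ come from a successful $\omega$ of this type, with $f$ as in Step 4. Put $\tilde g=g+\theta f$, where $\theta$ is independent of $g$ and uniform on $[-1,1]$. By the triangle inequality, the density of $\tilde g$ is at most $e^{\|f\|_1}$ times that of $g$. The product of the boxes $R_{t,i,a}$ over $i\in I_t$ and $a\in[b]$ lies in $\Omega_t(\bar\omega)$, so
\[
\log\Phi_{\bar\omega}(\tilde g)\ge-\|g\|_A-\|f\|_1+\sum_t\sum_{i\in I_t}\sum_{a\in[b]}\log|\tilde g_t(R_{t,i,a})| .
\]
For real $x$ and $|y|\ge1$, we have $\mathbb E\log|x+\theta y|\ge\mathbb E\log|\theta y|\ge-1$. Thus \eqref{eq:carry} and Jensen's inequality give
\begin{align*}
\mathbb E\,\Phi_{\bar\omega}(g)\ge e^{-\|f\|_1}\,\mathbb E\,\Phi_{\bar\omega}(\tilde g)
&\ge\exp(-c_1kT-2\|f\|_1-bJ)\\
&\ge\exp\big[-\{c_1+(1+4\Lambda)b\}kT\big].
\end{align*}
By \eqref{eq:sum}, at most $\exp[\{c_1+(1+4\Lambda)b\}kT]$ values of $\bar\omega$ arise in this way.

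Divide by $(b!)^J$ and sum over types. The conditional probability of success is at most
\[
\exp\big[\{2c_1+1+(1+4\Lambda)b-\tfrac18\log b!\}kT\big]\le e^{-kT},
\]
by \eqref{eq:b}. Since $kT\ge r_0T_0$, this and \eqref{eq:spoil} prove \eqref{eq:goal}.
\end{proof}

\noindent\underline{Proof of Theorem \ref{thm:signed}}

\begin{proof}
We use the following consequence of the theorem of Garnaev and Gluskin (1984). For all positive integers $D$ and $s$, there is a subspace of $\mathbb R^D$ of dimension at most $s$ whose distance in the maximum norm from any $y$ is at most an absolute constant times $|y|_2\sqrt{\log(eD)/s}$. We apply it scale by scale, as Kashin (1977) applied his earlier bound of this kind.

Let $v^{(r)}$ be the centre of the dyadic cube of side $2^{-r}$ containing $v$. Put $\Delta_0(v)=y(C_{v^{(0)}})$ and $\Delta_r(v)=y(C_{v^{(r)}})-y(C_{v^{(r-1)}})$ for $1\le r\le\ell$. Each $\Delta_r$ is constant on the $2^{rp}$ cubes of level $r$. By \eqref{eq:dyadic} and the Lipschitz condition,
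\[
|\Delta_r(v)|_2^2\le|\Delta_r(v)|_1\,|\Delta_r(v)|_\infty=O(2^{-r}\ell^d).
\]
Take a subspace $W_r\subset\mathbb R^{\mathcal D}$ as above with $s=2^{-r}k^2\ell^{3d+3}$. It approximates every $\Delta_r(v)$ within $O(k^{-1}\ell^{-d-1})$ in the maximum norm.

Let $E$ consist of the families $H_v=S\sum_{r=0}^\ell a_r(v)$, where $a_r$ takes values in $W_r$ and is constant on the cubes of level $r$. By \eqref{eq:dyadic}, some $H\in E$ is within $O(1/k)$ of $Sy(C_{v^{(\ell)}})$, and hence of $C_v$, uniformly in $v$. Since $p\ge1$,
\[
\dim E\le\sum_{r=0}^\ell2^{r(p-1)}k^2\ell^{3d+3}\le2k^{p+1}\ell^{3d+4}.
\]
Taking the largest $\ell$ for which this is at most $N$ proves the upper bound; bounded $N$ is absorbed in $c'$. The set of copulas is compact, so $H_v$ has a nearest copula. That copula is within $2\|H_v-C_v\|$ of $C_v$.

For the lower bound, let $q$ be as in the previous proof. Let $D$ be the copula $D_\pi$ with every $\pi_j$ the identity, and let $u^i$ be the centre of its $i$th cube. Put
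\[
Z_i(u)=k^{d-1}\prod_{j=1}^d\Big(\frac1{2k}-|u_j-u^i_j|\Big)_+ .
\]
This function vanishes outside the $i$th cube, has maximum $2^{-d}/k$ at $u^i$, and is the distribution function of a measure with density $\pm k^{d-1}$ on that cube. For signs $\theta_{t,i}$, define
\[
C_v=D+\lambda_q(v)\sum_i\theta_{t,i}Z_i
\]
on the $t$th of the $q^p$ covariate cubes, whose centre we denote by $v_t$. These families belong to $\mathcal C$.

If $\dim E<kq^p$, there is a vector $\beta$ with $|\beta|_1=1$ and $\sum_{t,i}\beta_{t,i}H_{v_t}(u^i)=0$ for all $H\in E$. Choose signs with $\theta_{t,i}\beta_{t,i}=|\beta_{t,i}|$. For one of $\theta$ and $-\theta$, we have $|\sum_{t,i}\beta_{t,i}C_{v_t}(u^i)|\ge2^{-d}/k$. That target is at distance at least $2^{-d}/k$ from $E$. It remains to take $k\asymp N^{1/(p+1)}$ large enough that $q\ge1$ and $kq^p>N$.
\end{proof}

\noindent\underline{Proof of Theorem \ref{thm:bern}}

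\begin{proof}
For the upper bound, let $H^{(i)}$ be the Bernstein copula of $C_{i/(m-1)}$. Then $H^\#=H$, and the binomial variances bound the error by $\frac12\{l_1^{-1/2}+l_2^{-1/2}+L(m-1)^{-1/2}\}$.

For the lower bounds, let $\chi(H)$ be the probability that two independent draws from $H$ are discordant. It is unchanged by Sklar normalization. For copulas, $\chi(C)=1-2\int C\,dC$ and $\int C\,dC'=\int C'\,dC$, so
\begin{equation}\label{eq:chi}
|\chi(C)-\chi(C')|\le4\|C-C'\| .
\end{equation}

Write $l=l_1$. Group the labels $h\in[l]$ according to whether $h\le(l+1)/2$ and to the value of $a=\lfloor\min(h,l+1-h)^{1/2}\rfloor$. There are at most $2\sqrt l$ groups, and two labels $h,h'$ in one group satisfy $|h-h'|\le2a$.

Between such labels, the function $B(x)=\log\Gamma(x)+\log\Gamma(l+1-x)$ has $B''\le4/a^2$, because $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. The corresponding beta densities $f_h,f_{h'}$ therefore satisfy
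\[
\int\sqrt{f_hf_{h'}}=\exp\Big\{B\Big(\frac{h+h'}2\Big)-\frac{B(h)+B(h')}2\Big\}\ge e^{-2}.
\]
By the Cauchy--Schwarz inequality, $\int\min(f_h,f_{h'})\ge e^{-4}/2$. So independent variables with these densities appear in either order with probability at least $e^{-8}/8$.

Two draws from $H_v$ have their first labels in the same group with probability at least $1/(2\sqrt l)$. Given all labels, the first coordinates are independent of the second. Hence $\chi(H_v)\ge e^{-8}/(16\sqrt{l_1})$, and likewise for $l_2$. Since $\chi(C^+)=0$, inequality \eqref{eq:chi} proves the last assertion of the theorem.

It remains to obtain the term $m^{-1/2}$. Put $t=1/(4\sqrt m)$ and $L'=\min(L,1)$, and consider the target
\[
C_v(u)=(1-\zeta(v))\,C^+(u)+\zeta(v)\,u_1u_2,\qquad \zeta(v)=L'(t-|v-\tfrac12|)_+ .
\]
It belongs to $\mathcal C$, and $\chi(C_v)=\frac23\zeta(v)-\frac16\zeta(v)^2\ge\zeta(v)/2$.

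For $H\in\mathcal B$, the function $\chi(H_v)$ is a combination of the products $P_i(v)P_{i'}(v)$ with nonnegative coefficients. Also
\[
\sqrt{P_i(\tfrac12+t)P_i(\tfrac12-t)}=(1-4t^2)^{(m-1)/2}P_i(\tfrac12).
\]
The Cauchy--Schwarz inequality now gives
\[
\tfrac34\,\chi(H_{1/2})\le(1-4t^2)^{m-1}\chi(H_{1/2})\le\sqrt{\chi(H_{1/2+t})\,\chi(H_{1/2-t})}.
\]
If $\sup_v\|H^\#-C\|(v)=\varepsilon$, then \eqref{eq:chi} yields $\frac34(L't/2-4\varepsilon)\le4\varepsilon$. Thus $\varepsilon\ge3L'/(224\sqrt m)$, which completes the proof.
\end{proof}

\end{document}
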